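# The price of validation in sequential scenario optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **The incremental scenario algorithm of Garatti and Campi stops by counting support constraints, whereas earlier sequential schemes stop by testing the solution on new scenarios. We determine how many scenarios this difference can be worth, asymptotically, for a fixed risk level $\epsilon$ and confidence $1-\beta$. Our lower bounds cover every scheme that returns a scenario solution and sees only optimal values and pass/fail tests on later or held-out scenarios, even if it recycles its test data. We construct non-degenerate convex programs whose complexity stays at most $k$ with high probability. For $1\ll\ln(1/\beta)\ll k$, every such scheme must exceed $k/\epsilon$ on them by order $k^{2/3}\ln^{1/3}(1/\beta)$, against $O(\sqrt{k\ln(k/\beta)})$ for the incremental algorithm. When $\ln(1/\beta)$ is a suitable multiple of $k$, validation doubles the sample size. If each scenario tests only one solution, as in the earlier schemes, the gap can be quadratic up to logarithms. When $\ln(1/\beta)$ is much larger than the logarithm of the dimension, we match these bounds, the first two with their exact constants. In that regime, no valid tuning of the incremental algorithm saves asymptotically more than half of the scenarios on any non-degenerate convex program.**

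## I. Introduction

The scenario program

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\bigcap_{i=1,\dots,N}\mathcal X_{\delta_i} \tag{1}$$

turns independent observations $\delta_1,\dots,\delta_N$ from an unknown probability $\mathbb P$ into a decision $x_N^*\in\mathbb R^d$, [6]. The cost $c$ and the sets $\mathcal X$ and $\mathcal X_\delta$ are convex. We also write $\mathbb P$ for the law of the whole sample.

*Definition 1 (risk):* The risk of $x$ is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. □

The goal is a decision whose risk is at most $\epsilon$ with confidence $1-\beta$. Let $\bar M_0=1$ and

$$\bar M_j=\min\{N:\ \Pr\{\mathrm{Bin}(N,\epsilon)<j\}\le\beta\},\qquad j\ge1. \tag{2}$$

By [7], $\bar M_d$ scenarios suffice. Many programs need far fewer, and there are two ways to recognize this while the data are being collected:

i. test the current solution on new scenarios, as in [9], [4];

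ii. count the scenarios that determine the current solution, as proposed by Garatti and Campi in [10] and developed in [11].

The case made in [10] for (ii) is that the tests in [9], [4] consume scenarios that could have served for design. This leaves open whether the loss is inherent in validation. A test scenario can later join the design sample, and it can test many solutions at once. Could a better organized validation reach the sample sizes of [10]? If not, how far can the advantage of (ii) be pushed?

### A. Paper contribution

We answer both questions for the validation schemes of Definition 3 below. The results are asymptotic, with $\epsilon$ fixed, and concern non-degenerate convex programs.

Theorem 1 gives programs on which no recycling, sharing or adaptive use of tests beats the best single split into a design set and a test set. Validation then costs up to twice as much as the algorithm of [10] (Corollary 1). If each scenario takes part in one test only, the cost can be nearly quadratic (Theorem 2).

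Conversely, when $\ln d=o(\ln(1/\beta))$, one validation scheme is asymptotically within a factor two of every valid tuning of that algorithm, program by program (Theorem 3). In this regime, the largest saving over validation that (ii) can offer is therefore already attained in [10]. Theorem 4 shows that validation does better than Theorem 1 on programs with nested violation sets, such as the example in [10].

The lower limits in [10] concern the sample sizes of their own algorithm. Sharp certificates for a fixed sample size are given in [5], and [18] combines support constraints with validation. In [2], sample sizes are learned from risk evaluations whose cost in scenarios is left aside. We know of no earlier lower bound for validation-based scenario schemes as a class.

Several ingredients are borrowed. The trade-off in a single split is classical, [14]. Recycling test data is the idea of progressive validation, [3], and a test set shared by many candidates is used in [16]. Our information arguments follow [15] and [1], Lemma 2 is a form of the wait-and-judge bound of [8], and Theorem 4 uses the telescoping of multilevel Monte Carlo, [12]. The main new ingredient is a convex program whose support constraints carry information that later tests cannot recover.

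### B. Structure of the paper

Section II defines the two kinds of schemes, and Section III states the results. Section IV contains the proofs, Section V gives numerical values, and Section VI concludes.

## II. Two ways to stop

We adopt the assumptions of [10].

*Assumption 1 (existence and uniqueness):* Program (1) has a solution for every finite sample, the empty one included. It is made unique by minimizing further convex functions in a fixed order. □

Write $x_I^*$ for the solution obtained from the scenarios with indices in $I$. If $I\subseteq I'$ and $x_I^*$ satisfies the constraints in $I'$, then $x_{I'}^*=x_I^*$.

*Definition 2 (complexity):* A constraint is *of support* if deleting it alone alters the solution. The number $s_N^*$ of support constraints is the *complexity*. It is at most $d$, [6]. □

*Assumption 2 (non-degeneracy):* For each $N$, with probability 1, the support constraints alone yield $x_N^*$. □

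Call a scheme *reliable* if, for every $\mathbb P$ under which Assumption 2 holds, the probability that it returns a solution of risk above $\epsilon$ is at most $\beta$.

*Algorithm 1 (incremental scenario optimization, [10]):* For $j=0,1,\dots,d$, solve (1) with the first $N_j$ scenarios. Return $x^*_{N_j}$ as soon as $s^*_{N_j}\le j$. □

By Theorem 1 of [10], this algorithm is reliable when $N_j$ is the least $N\ge\bar M_j$ such that

$$\binom Nj(1-\epsilon)^{N-j}\le\frac{\beta}{(d+1)(\bar M_j+1)}\sum_{m=j}^{\bar M_j}\binom mj(1-\epsilon)^{m-j}. \tag{3}$$

It is also shown there that any sizes that are reliable for all programs satisfy $N_j\ge\bar M_j$. Moreover, $N_0\ge\bar M_1$. To see this, minimize $x\ge0$ subject to $x\ge\delta_i$, where $\delta$ has a continuous law and $\mathbb P\{\delta>0\}$ is just above $\epsilon$. Hence no valid tuning of Algorithm 1 stops before

$$\tau^\circ=\min\{n:\ n\ge\bar M_{\max(s_n^*,1)}\}. \tag{4}$$

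*Definition 3 (validation scheme):* A validation scheme draws scenarios adaptively from two independent samples of $\mathbb P$: a *design sequence* $\delta_1,\delta_2,\dots$ and a *reserve*. It knows everything about the program except $\mathbb P$, and it may randomize. It learns about the drawn scenarios only through two operations:

1. reading the optimal value $c(x_I^*)$, for any set $I$ of design indices;
2. *testing* whether $x_I^*\in\mathcal X_\delta$, where $\delta$ is a reserve scenario, or a design scenario later than all those in $I$.

It ends by returning some $x_I^*$, and $\tau$ denotes the total number of scenarios drawn. The scheme is *single-test* if every scenario takes part in at most one test. □

The number of programs solved is unlimited, and a design scenario may serve in tests before it serves as a constraint. Schemes that alternate design batches with fresh validation batches, as in [9], [4], are single-test.

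Some restriction of this kind is needed to tell (i) from (ii). A scheme that could compare solutions exactly, or test them on arbitrary earlier scenarios, could compute $s_N^*$ by leaving out one scenario at a time.

## III. Sample sizes for validation

Throughout, $L=\ln(1/\beta)\ge1$ and $\ell=L+\ln k$. The parameters $\epsilon,\gamma\in(0,1)$ and $\kappa>0$ are fixed, and constants may depend on them. Unless stated otherwise, limits are for $k\to\infty$, and $\beta$ may vary with $k$.

Let $\mathrm{kl}(v,p)=v\ln\frac vp+(1-v)\ln\frac{1-v}{1-p}$. Put $D(v)=\mathrm{kl}(v,\epsilon)$ for $v<\epsilon$, and $D(v)=0$ otherwise. Define

$$T=\min_{0<v<\epsilon}\Big\{\frac kv+\frac L{D(v)}\Big\},\qquad H=T-\frac k\epsilon. \tag{5}$$

At complexity $k$, about $k/v$ scenarios bring the risk down to $v$, and about $L/D(v)$ tests then certify that it is below $\epsilon$. For $L\le\kappa k$, the excess $H$ is of order $k^{2/3}L^{1/3}$. For $L=o(k)$,

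$$H=(1+o(1))\,\frac3\epsilon\Big(\frac{(1-\epsilon)k^2L}{2}\Big)^{1/3}. \tag{6}$$

*Theorem 1:* Let $L\le\kappa k$. For large $k$, there is a convex program in $d\le2k^5$ variables, satisfying Assumptions 1 and 2, such that:

(a) with probability $1-o(1)$, $s_n^*\le k$ for all $n$;

(b) every reliable validation scheme has $\mathbb P\{\tau\le T-\gamma H\}\le O(1/L)+o(1)$. □

*Proof:* see Section IV-C.

On the event in (a), Algorithm 1 with the sizes (3) uses at most $k/\epsilon+O(\sqrt{k\ell})$ scenarios. For small fixed $\beta$, validation thus raises the exponent of the excess from $1/2$ to $2/3$. For smaller $\beta$, the leading term is affected too.

*Corollary 1:* Let $v_*$ maximize $vD(v)$, and let $L=kD(v_*)/v_*$. There are programs as in Theorem 1 on which any reliable validation scheme, with probability $1-o(1)$, draws at least $2-\gamma$ times as many scenarios as Algorithm 1 with the sizes (3). □

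The loss can be much larger when tests are not shared.

*Theorem 2:* Let $\ell\le k^{1/4}$. For large $k$, there are a convex program in $d\le2k^5$ variables and finitely many probabilities, all satisfying Assumptions 1 and 2, such that:

(a) under each of them, Algorithm 1 with the sizes (3) uses at most $3k/\epsilon$ scenarios with probability $1-o(1)$;

(b) every reliable single-test scheme has $\mathbb P\{\tau\le k^2/\ell^4\}\le\beta+o(1)$ under one of them. □

*Proof:* see Section IV-D.

The next scheme provides the matching upper bounds. It needs neither $k$ nor $d$.

*Algorithm 2 (shared validation):* Draw $\delta_1$. Then, for $t=2,3,\dots$:

1. Draw $\delta_t$ and test each of $x_1^*,\dots,x_{t-1}^*$ on it.
2. Let $\hat v_{n,t}$ be the fraction of its $t-n$ tests that $x_n^*$ has failed.
3. If $(t-n)D(\hat v_{n,t})\ge L+3\ln t$ for some $n<t$, return $x_n^*$.

The *single-test version* makes each test on a new reserve scenario instead. □

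*Theorem 3:* Both versions of Algorithm 2 are reliable. Uniformly over programs that satisfy Assumptions 1 and 2, the following hold.

(a) If $L\to\infty$ and $\ln d=o(L)$, then $\tau\le(2+\gamma)\tau^\circ$ with probability tending to 1. For the single-test version, $\tau\le3(\tau^\circ)^2$ with probability tending to 1.

(b) If $\ln k=o(L)$ and $L\le\kappa k$, then the shared version satisfies

$$\mathbb P\{s_n^*\le k\text{ for all }n,\ \ \tau>T+\gamma H\}\to0.\qquad\square$$

*Proof:* see Section IV-E.

In these regimes, the constant in (6), the factor two and the exponent two are all exact.

Theorem 1 does depend on the choice of program, because tests of early solutions can be informative about later ones. Call a program *nested* if $x_n^*\in\mathcal X_\delta$ always implies $x_{n+1}^*\in\mathcal X_\delta$. The orthant example of [10] is nested.

*Theorem 4:* There is a reliable validation scheme with the following property. Let $\ell\le k^{1/4}$, and let the program be nested and satisfy Assumptions 1 and 2. Outside an event of probability $\beta+o(1)$, if $s_n^*\le k$ for all $n$, then $\tau\le k/\epsilon+O(\sqrt{k\ell}\,\ln k)$. □

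*Proof:* see Section IV-F.

## IV. Proofs

### A. Preliminaries

The ratio $\mathrm{kl}(v,p)/(p-v)^2$ extends to a positive continuous function on $(0,1)^2$. So does $D(v)/(\epsilon-v)^2$ on $[0,\epsilon]$, with value $1/(2\epsilon(1-\epsilon))$ at $\epsilon$. Since

$$H=\min_v\Big\{\frac{k(\epsilon-v)}{\epsilon v}+\frac{L}{D(v)}\Big\},$$

the order of $H$ and formula (6) follow from $\min_{y>0}(ay+b/y^2)=3(a^2b/4)^{1/3}$.

Every median of $\mathrm{Bin}(N,v)$ lies between $\lfloor Nv\rfloor$ and $\lceil Nv\rceil$, [13]. Also, by summing over the time of the $(j+1)$-th success,

$$\sum_{m=j}^M\binom mj v^{j+1}(1-v)^{m-j}=\Pr\{\mathrm{Bin}(M+1,v)>j\}\ \ge\ v\Pr\{\mathrm{Bin}(M,v)\ge j\}. \tag{7}$$

*Lemma 1:* The sizes (3) have the following properties.

(a) If $ND(j/N)\ge L+\ln(2(d+1)(N+1))$, then $N_i\le N$ for all $i\le j$. In particular, if $d\le2k^5$, $\ell=O(k)$ and $k\le j\le2k$, then $\max_{i\le j}N_i\le j/\epsilon+O(\sqrt{k\ell})$.

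(b) $N_j<N_{j+1}$ for all $j<d$ larger than a constant that depends only on $\epsilon$. □

*Proof:* Let $\pi(N,j)=\Pr\{\mathrm{Bin}(N,\epsilon)=j\}$ and $Q_j=\Pr\{\mathrm{Bin}(\bar M_j+1,\epsilon)>j\}$. By (7), $Q_j\ge\epsilon/2$, and (3) reads

$$\pi(N,j)\le\frac{\beta Q_j}{\epsilon(d+1)(\bar M_j+1)}. \tag{8}$$

(a) Chernoff's bound gives $\Pr\{\mathrm{Bin}(N,\epsilon)\le j\}\le\beta/(2(d+1)(N+1))$. Hence $N\ge\bar M_i$, and (8) holds at index $i$, for each $i\le j$. The last claim follows from $D(v)\ge2(\epsilon-v)^2$ for $v<\epsilon$.

(b) Binomial point probabilities with at least $j-1$ trials are $O(j^{-1/2})$. The minimality of $\bar M_j$ therefore gives $Q_j=1-\beta+O(j^{-1/2})$, so $Q_{j+1}/Q_j=1+O(j^{-1/2})$.

By (8), $\pi(N_j,j)=O(1/j)$, and by the median bound $\epsilon N_j\ge j-1$. The local limit theorem then forces $(\epsilon N_j-j)/\sqrt j\to\infty$, uniformly in $\beta$ and $d$.

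Now $N=N_{j+1}-1$ satisfies $N\ge\bar M_{j+1}-1\ge\bar M_j$, and

$$\pi(N,j)=\frac{j+1}{\epsilon N_{j+1}}\,\pi(N_{j+1},j+1)\le\frac{j+1}{\epsilon N_{j+1}}\cdot\frac{Q_{j+1}}{Q_j}\cdot\frac{\beta Q_j}{\epsilon(d+1)(\bar M_j+1)}.$$

For large $j$, the product of the first two factors is at most 1. Thus $N_j\le N$. ■

*Lemma 2:* Under Assumptions 1 and 2, for $y>0$,

$$\mathbb P\{V(x_n^*)>s_n^*/n+y\}\le2(n+1)^2e^{-2ny^2}.\qquad\square$$

*Proof:* Almost surely, the support set equals $I$ exactly when all constraints in $I$ are of support for $x_I^*$ and $x_I^*$ satisfies the others. With $F_j(A)=\mathbb P\{s_j^*=j,\ V(x_j^*)\in A\}$, this gives the identity of [8]:

$$\mathbb P\{s_m^*=j,\ V(x_m^*)\in A\}=\binom mj\int_A(1-v)^{m-j}F_j(dv).$$

The left-hand side is at most 1. Summing over $m=j,\dots,n$ and using (7) and the median bound, we get $\int_{v>j/n}v^{-j}F_j(dv)\le2(n+1)$. For $v>j/n+y$, Hoeffding's inequality gives $\binom nj(1-v)^{n-j}\le v^{-j}e^{-2ny^2}$. Integrate this and sum over $j$. ■

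### B. The construction

Let $r=\lfloor k/\ln k\rfloor$, $q=k^5$ and $\rho=\sqrt{(\ln k)/k}$. Cut $[0,1]$ into finitely many intervals, called *cells*, and give each cell $e$ a number $p_e\in[0,1]$. The two lower bounds use different choices of cells and numbers.

The decision is $x=(z,w)\in[0,1]^r\times\mathbb R^q$. Put $W=1-\frac1r\sum_az_a$. The set $\mathcal X$ imposes $w_b\ge W^2$ for all $b$. The cost is $\sum_az_a$, and ties are broken by $\sum_bw_b$.

A scenario $\delta=(a,u,b,\zeta,\xi)$ has independent components:

- $a$ is uniform on $\{1,\dots,r\}$, and $b$ is uniform on $\{1,\dots,q\}$;
- $u$ and $\zeta$ are uniform on $(0,1)$;
- $\xi$ consists of independent *marks* $\xi_e\sim\mathrm{Bernoulli}(p_e)$, one for each cell.

Its constraint is

$$z_a\ge u,\qquad w_b\ge W^2+\zeta g_\xi(W).$$

Here $g_\xi(y)=(y-y^-)(y^+-y)$ on each cell $[y^-,y^+]$ whose mark is 1, and $g_\xi=0$ elsewhere.

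The function $y^2+g_\xi(y)$ is the maximum of $y^2$ and of its secant lines over the marked cells, so it is convex. The function $y^2+\zeta g_\xi(y)$ is a convex combination of it and $y^2$. Since $W$ is affine in $z$, the constraint is convex.

For every sample, the unique solution is

$$z_a=\max_{i\in I:\,a_i=a}u_i,\qquad w_b=W^2+\max_{i\in I:\,b_i=b}\zeta_ig_{\xi_i}(W), \tag{9}$$

where an empty maximum is 0. So Assumption 1 holds.

Write $W_I$ for the value of $W$ at $x_I^*$, and $W_n$ when $I=\{1,\dots,n\}$. It cannot increase when $I$ grows. Almost surely, for every nonempty $I$, it is interior to a cell $e(I)$, which we call the cell of the solution. We assign the empty set to the cell containing 1. Neither the optimal value nor the cell depends on the marks.

Almost surely, each positive maximum in (9) is attained once. The scenarios that attain these maxima are exactly the support constraints, and they reproduce (9). So Assumption 2 holds for every choice of the $p_e$.

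If the index $b$ of a scenario $\delta$ does not occur in $I$, then

$$x_I^*\notin\mathcal X_\delta\quad\Longleftrightarrow\quad u>z_a\ \text{ or }\ \xi_{e(I)}=1. \tag{10}$$

Such a test reveals nothing about the marks of the scenarios in $I$, although these marks govern the complexity. Put $\phi(y,p)=y+(1-y)p$, which is nondecreasing and 1-Lipschitz in $y$. By (10),

$$V(x_I^*)\ge\phi(W_I,p_{e(I)})-k^{-3}\qquad\text{if }|I|\le k^2. \tag{11}$$

*Lemma 3:* Fix $A>1$. With probability $1-o(1)$, uniformly in the cells and the $p_e$:

(a) the indices $b$ of the first $k^2$ design scenarios and the first $k^2$ reserve scenarios are all distinct;

(b) $|W_n-r/n|\le\rho$ for $k\le n\le Ak$;

(c) $s_n^*/n\le\phi(r/n,p_e)+\rho$ for $k\le n\le Ak$, where $e$ is the cell of $x_n^*$. □

*Proof:* Statement (a) fails with probability at most $2/k$. Except with probability $re^{-k/r}\le1/\ln k$, all $r$ values of $a$ occur among the first $k$ scenarios.

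On the event that they all occur among the first $n$, the gaps $G_a=(1-z_a)/r$ have density

$$\frac{n!}{(n-r)!}\Big(1-\sum_aG_a\Big)^{n-r}$$

on $(0,1/r)^r$. This is a restriction of the density of the first $r$ spacings of $n$ uniform points. On this event, the law of $W_n=\sum_aG_a$ is thus bounded, as a measure, by that of the $r$-th smallest of these points. By Hoeffding's inequality, that point deviates from $r/n$ by more than $\rho$ with probability at most $2e^{-2n\rho^2}\le2k^{-2}$.

On the same event, given all pairs $(a_i,u_i)$, the complexity is at most $r$ plus a $\mathrm{Bin}(n-r,p_e)$ variable. So (c) fails at a given $n$ with probability at most $k^{-2}$. A union bound over $n$ completes the proof. ■

Let $\mathcal G$ be the event that (a) and (b) hold. It does not involve the marks.

### C. Proof of Theorem 1 and Corollary 1

Since $H=O(k)$, we can fix an integer $J\ge8/\gamma$ such that $\theta=H/J$ satisfies $3\theta\le k/\epsilon-k$. Note that $\theta$ is at least of order $k^{2/3}$. Set

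$$n_e=\frac k\epsilon+\Big(e-\frac32\Big)\theta,\qquad e=-1,\dots,J+3.$$

These numbers lie between $k$ and $Ak-1$, for a constant $A$.

Define the cells through the value of $r/W$:

- cell $0$ is $r/W<n_0$;
- cell $e$ is $n_{e-1}<r/W<n_e$, for $1\le e\le J+2$;
- cell $J+3$ is $r/W>n_{J+2}$.

Let $p_{J+3}=0$. For $0\le e\le J+2$, define $p_e$ by

$$\phi(r/n_{e+1},p_e)=v_e:=k/n_{e+1}.$$

Then $v_0>\epsilon>v_1>v_2>\cdots$, and each $|v_e-\epsilon|$ is at least of order $k^{-1/3}$. Also, $p_e=v_e+o(1)$ is bounded away from zero.

On $\mathcal G$, the quantity $r/W_n$ tracks the sample size:

$$|r/W_n-n|=O(k\rho\ln k)=o(\theta),\qquad k\le n\le Ak. \tag{12}$$

*Part (a).* The claim is trivial for $n\le k$. For larger $n$, work on the event of Lemma 3. If $x_n^*$ is in cell $J+3$, then $s_n^*\le r$. By (12) and the monotonicity of $W_n$, this covers all $n>Ak$.

If $x_n^*$ is in a cell $e\le J+2$, then $n\le n_{e+1}-\theta+o(\theta)$. Therefore

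$$s_n^*\le r+(n-r)p_e+n\rho=k-(n_{e+1}-n)p_e+n\rho\le k.$$

*Part (b).* We have $n_{J+2}=T+\theta/2$. So, by (12), on $\mathcal G\cap\{\tau\le T-\gamma H\}$ the returned solution is not in cell $J+3$. A solution in cell 0 has risk at least $v_0-k^{-3}>\epsilon$ by (11), so this case has probability at most $\beta\le1/L$.

Fix one of the remaining $J+2$ cells, say $e$. Let $\tilde{\mathbb P}$ be obtained by changing only $p_e$, to the value $\tilde p_e$ with

$$\phi(r/n_{e+1},\tilde p_e)=\epsilon+1/k.$$

By (11), under $\tilde{\mathbb P}$ every solution in cell $e$ built from at most $k^2$ scenarios has risk above $\epsilon$.

We have $\tilde p_e=\epsilon+o(1)$ and $\tilde p_e-p_e=(1+o(1))(\epsilon-v_e)$. Hence the log-likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ for one mark of cell $e$ has, under $\mathbb P$,

$$\text{mean }(1+o(1))D(v_e),\qquad\text{variance }O(D(v_e)). \tag{13}$$

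For $t+t'\le T-\gamma H$, let $E_{t,t'}$ be the event that $\mathcal G$ holds and the scheme returns a solution in cell $e$ after exactly $t$ design draws and $t'$ reserve draws. These events are disjoint. By reliability, $\sum_{t,t'}\tilde{\mathbb P}(E_{t,t'})\le\beta$.

Let $t_e=\lfloor n_{e-2}\rfloor$. On $\mathcal G$, no subset of the first $t_e$ design scenarios has its solution in cell $e$, by (12) and monotonicity. So $E_{t,t'}$ is empty unless $t>t_e$. Moreover, none of the first $t_e$ design scenarios can ever test a solution in cell $e$.

By (10), $E_{t,t'}$ therefore depends on the marks of cell $e$ only through those of $\delta_{t_e+1},\dots,\delta_t$ and of the $t'$ reserve scenarios. Their number is at most

$$T-\gamma H-n_{e+1}+3\theta+1\ \le\ (T-n_{e+1})-\frac{\gamma H}2\ \le\ \Big(1-\frac\gamma2\Big)\frac L{D(v_e)}. \tag{14}$$

The last step uses $T-n_{e+1}\le H$, and then $T-n_{e+1}\le L/D(v_e)$, which follows from (5) with $v=v_e$.

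Let $\Lambda_{t,t'}$ be the log-likelihood ratio of these marks. Apply Kolmogorov's maximal inequality to the first $\lfloor L/D(v_e)\rfloor$ design marks after $t_e$, and to as many reserve marks. By (13), outside an event of probability $O(1/L)$, all centered partial sums in both sequences are at most $\gamma L/10$.

With (13) and (14), this gives $\Lambda_{t,t'}\le(1-\gamma/4)L$ simultaneously for all relevant $t,t'$, when $k$ is large. A change of measure yields

$$\sum_{t,t'}\mathbb P(E_{t,t'})\le O(1/L)+e^{(1-\gamma/4)L}\sum_{t,t'}\tilde{\mathbb P}(E_{t,t'})\le O(1/L)+e^{-\gamma L/4}.$$

Summing over the $J+2$ cells and adding $\mathbb P(\mathcal G^c)=o(1)$ proves (b).

*Corollary 1.* By the arithmetic–geometric mean inequality,

$$T\ge2\sqrt{\frac{kL}{v_*D(v_*)}}=\frac{2k}{v_*}.$$

By Theorem 1(b) and $H\le T$, validation draws at least $2(1-\gamma)k/v_*$ scenarios with probability $1-o(1)$.

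For $N=\lceil(1+\gamma)k/v_*\rceil$ we have $ND(k/N)\ge(1+\gamma)L$. By Lemma 1(a) and Theorem 1(a), Algorithm 1 uses at most $N$ scenarios with probability $1-o(1)$. Rescaling $\gamma$ gives the claim. ■

### D. Proof of Theorem 2

By Lemma 1, the sizes $N_j$ with $k<j\le2k$ are distinct and lie in $[k+1,3k/\epsilon]$. They also satisfy $j/N_j\ge\epsilon-C_0\sqrt{\ell/k}$, for a constant $C_0$. Set

$$\eta=(C_0+3)\sqrt{\ell/k},\qquad K=\lfloor k/\ln^2k\rfloor.$$

Use $k^3$ cells of equal length, with left endpoints $y_e$, and color them cyclically with $1,\dots,K$. If $y_e>\epsilon/2$, let $p_e=1$. For the other cells, define $\mathbb P_h$, $h=0,\dots,K$, by

$$\phi(y_e,p_e)=\begin{cases}\epsilon-\eta&\text{if cell }e\text{ has color }h,\\ \epsilon+\eta&\text{otherwise.}\end{cases}$$

These $p_e$ are bounded away from 0 and 1. No cell has color 0. The probabilities in the theorem are $\mathbb P_1,\dots,\mathbb P_K$.

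*Part (a).* Fix $h\ge1$, and condition on the first $n-1$ scenarios. For each $a$, the event that $\delta_n$ raises $z_a$ contributes density 1 to the law of $W_n$ on an interval of length $G_a$. Cells of color $h$ fill at least $G_a/K-k^{-3}$ of that interval. So $x_n^*$ falls in a cell of color $h$ with conditional probability at least $W_{n-1}/K-r/k^3$.

If $W_{n-1}\ge\epsilon/(4\ln k)$, this probability is at least $\epsilon\ln k/(5k)$. By Lemma 3(b) with $A=3/\epsilon$, that condition holds at all $k$ times $n=N_j$, with probability $1-o(1)$. Hence, except with probability $k^{-\epsilon/5}+o(1)$, some $x^*_{N_j}$ with $k<j\le2k$ is in a cell $e$ of color $h$.

On the event of Lemma 3, this cell has $y_e=o(1)$, and

$$\frac{s^*_{N_j}}{N_j}\le\phi(y_e,p_e)+k^{-3}+2\rho\le\epsilon-\eta+3\rho\le\frac j{N_j}.$$

So Algorithm 1 stops at step $j$ at the latest.

*Part (b).* Let $B=k^2/\ell^4$. Under $\mathbb P_0$, every solution built from at most $B$ scenarios has risk above $\epsilon$, by (11). Hence $\mathbb P_0\{\tau\le B\}\le\beta$.

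Consider an idealized run in which every test is answered by the right-hand side of (10), and which is cut off if it asks for more than $B$ scenarios. Under each $\mathbb P_h$, it agrees with the true run up to that point except with probability $2/k$.

Record the scheme's random seed, all scenario components other than the marks, and the one mark consulted in each test. This record determines the idealized run. Since the scheme is single-test, at most $B$ marks are consulted, each for the first time.

Some color $h$ is consulted at most $B/K$ times in expectation under $\mathbb P_0$. By the chain rule, the Kullback–Leibler divergence from the law of the record under $\mathbb P_0$ to its law under $\mathbb P_h$ is

$$O(\eta^2B/K)=O(1/\ell)=o(1).$$

Pinsker's inequality gives $\mathbb P_h\{\tau\le B\}\le\beta+o(1)$. ■

### E. Proof of Theorem 3

In both versions, given $\delta_1,\dots,\delta_n$, the tests of $x_n^*$ are independent and fail with probability $V(x_n^*)$. If this exceeds $\epsilon$, Chernoff's bound shows that the pair $(n,t)$ meets the stopping condition with probability at most $\beta t^{-3}$. The sum over $1\le n<t$ is at most $\beta$. This proves reliability.

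Let $B=3\bar M_d=O(d+L)$ in case (a), and $B=2T$ in case (b). In both cases $B\to\infty$ and $\lambda:=2\ln(B+1)=o(L)$. By Lemma 2 and Hoeffding's inequality, with probability $1-O(1/B)$,

$$\hat v_{n,n+m}\le\frac{s_n^*}n+\sqrt{\frac\lambda n}+\sqrt{\frac\lambda m}\qquad\text{whenever }n+m\le B. \tag{15}$$

Suppose that (15) holds and that, for a constant $c_0>0$,

$$n+m\le B,\quad s_n^*\le nv+1,\quad nD(v)\ge c_0L,\quad mD(v)\ge(1+c_0)L. \tag{16}$$

Since $D(v)=O((\epsilon-v)^2)$, we get $\hat v_{n,n+m}\le v+O(\sqrt{\lambda/L})\,(\epsilon-v)$. The monotonicity of $D$ and the uniform continuity of $D(v)/(\epsilon-v)^2$ then give

$$mD(\hat v_{n,n+m})\ge(1+c_0-o(1))L\ge L+3\ln B.$$

So the algorithm stops by step $n+m$. It remains to choose $n$, $m$ and $v$.

*Part (a).* Take $n=\tau^\circ$, which lies between $\bar M_1$ and $\bar M_d$. Let $j=\max(s_n^*,1)$ and $v=(j-1)/n$. By (4), $\Pr\{\mathrm{Bin}(n,\epsilon)\le j-1\}\le\beta<1/2$, so $v<\epsilon$.

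The standard bound $\pi(n,j-1)\ge e^{-nD(v)}/(n+1)$ gives $nD(v)\ge(1-o(1))L$. Thus (16) holds with $m=\lfloor(1+\gamma)n\rfloor$ and $c_0=\gamma/2$.

The single-test version has drawn $t(t+1)/2$ scenarios by step $t$. Taking $\gamma=1/5$ gives its bound.

*Part (b).* Let $v$ attain the minimum in (5). Take $n=\lceil k/v\rceil$ and $m=\lceil(1+\gamma/2)L/D(v)\rceil$. Since $L/D(v)\le H=O(k)$, the quantity $nD(v)/L$ is bounded away from zero, and $n+m\le T+\gamma H$. So (16) holds whenever $s_n^*\le k$. ■

### F. Proof of Theorem 4

We use Theorem 4 of [17]. For $m\ge2$ i.i.d. variables in $[0,1]$ with sample variance $S$, it states that the mean exceeds the average by more than $\sqrt{2S\lambda/m}+7\lambda/(3(m-1))$ with probability at most $2e^{-\lambda}$.

At time $t$, for $2\le m\le t/2$, put

$$f_m(\delta)=\mathbf 1\{x^*_{t-m}\notin\mathcal X_\delta\}-\mathbf 1\{m\le t/4\}\,\mathbf 1\{x^*_{t-2m}\notin\mathcal X_\delta\}.$$

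Let $\mu_m$ be the mean of $f_m$ under $\mathbb P$. Let $\hat\mu_m$ and $\hat\nu_m$ be the averages of $f_m$ and $|f_m|$ over the last $m$ scenarios. They can be computed from tests allowed by Definition 3. With $\lambda=L+3\ln t$, set

$$\alpha_m=2\sqrt{\hat\nu_m\lambda/m}+10\lambda/m.$$

The cited bound, applied to $(1\pm f_m)/2$, gives $|\mu_m-\hat\mu_m|\le\alpha_m$ for all $t$ and $m$, except with probability $\sum_{t\ge4}2t\cdot\beta t^{-3}\le\beta$. We work on this event.

The scheme returns $x^*_{t-m_0}$ as soon as, for some $m_0\in[2,t/2]$,

$$\sum_m(\hat\mu_m+\alpha_m)\le\epsilon, \tag{17}$$

where $m$ runs over $m_0,2m_0,4m_0,\dots$ up to $t/2$. The sum of the $\mu_m$ telescopes to $V(x^*_{t-m_0})$, so the scheme is reliable.

For a nested program, each $f_m$ has constant sign. Then $\hat\nu_m=|\hat\mu_m|\le|\mu_m|+\alpha_m$, which gives

$$\alpha_m\le4\sqrt{|\mu_m|\lambda/m}+24\lambda/m.$$

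Take $m_0=\lceil C\sqrt{k\ell}\,\ln k\rceil=o(k)$ and $t=\lceil k/\epsilon\rceil+2m_0$. By Lemma 2, outside an event of probability $o(1)$, the complexity bound implies $V(x_n^*)\le k/n+3\rho$ for $t/2\le n\le t$.

Consequently, the margin $\sigma=\epsilon-V(x^*_{t-m_0})$ is at least $\epsilon^2m_0/(2k)$. As the risks are nonincreasing in $n$, we also have $|\mu_m|\le\sigma+O(m/k)$ for every term of (17). Therefore

$$\sum_m\alpha_m=O\big(\sqrt{\sigma\ell/m_0}+\sqrt{\ell/k}\,\ln k+\ell/m_0\big).$$

The first and third terms are $o(\sigma)$, and the second is $O(\sigma/C)$. For a large constant $C$ the sum is at most $\sigma/2$, and (17) holds. ■

## V. Numerical example

Take $\epsilon=0.05$ and $\beta=10^{-6}$, as in the example of [10]. The table compares $T$ with the leading term for Algorithm 1, which is the solution $N$ of $ND(k/N)=L$. The entries are rounded values of these formulas, not finite-sample guarantees.

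| $k$ | $k/\epsilon$ | complexity, $N$ | validation, $T$ | $T/N$ |
|---|---|---|---|---|
| 11 | 220 | 759 | 1520 | 2.00 |
| 100 | 2000 | 3210 | 5730 | 1.78 |
| 1000 | 20000 | 23400 | 33800 | 1.44 |

Here $v_*\approx0.0143$, so the ratio peaks near $k=11$. It then decays slowly, as the exponent in (6) suggests.

## VI. Conclusions

The sample sizes of [10] cannot be reached, in the worst case, by any validation scheme in the sense of Definition 3. When $\ln d=o(\ln(1/\beta))$, the largest advantage of complexity is asymptotically a factor of two if tests are shared. It is quadratic, up to logarithms, if they are not.

Our hard programs have dimension polynomial in $k$, and the complexity bound in Theorem 1 holds with high probability only. We have not determined whether that theorem holds for fully-supported programs, or what the exact ratio is when $\beta$ is fixed.
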